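\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem*{claim}{Claim}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\vbar}{\overline{v}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}

\title{Ignore Drift, Mind the Step: Counterexamples and Two Short Repairs for Constrained Control through Driftless Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit a theorem of Padmanabhan and Ornik on steering a Lipschitz control-affine system to a target with bounded, piecewise constant inputs. The theorem assumes an initial input matrix of full row rank, sufficient control authority, and a first sampling interval in a specified range. It is false as stated: both its input bound and its error bound fail for $\dot x=x+30u$. We give two corrected versions with short proofs. The first changes only the lengths of the sampling intervals, and obtains both original conclusions, with a smaller error bound, under the original hypotheses. Its proof does not use Gr\"onwall's inequality. The second leaves the controller unchanged and adds one hypothesis: the first interval length times the combined Lipschitz constant is at most $\tau_0\approx0.81$. The input bound then holds, and the original error bound holds one sample later. The constant $\tau_0$ cannot be increased.
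\end{abstract}

\noindent\emph{Key words:} Nonlinear control, input constraints, driftless approximation, sampled-data systems.

\section{Introduction}

Guarantees for nonlinear systems with limited actuators usually rest on a detailed model or on online optimization. Padmanabhan and Ornik \cite{PO} proposed a feedback law that needs neither. It discards the drift, freezes the input matrix at the initial state, and aims straight at the target on each of a sequence of shrinking time intervals. Their main result, \cite[Theorem~1]{PO}, asserts that under explicit conditions the inputs are admissible and the sampled errors obey an explicit bound that tends to zero.

Our aim is to put this method on as simple a footing as possible. The statement in \cite{PO} cannot be proved as it stands, because a scalar linear system contradicts it. We therefore prove two replacements. One keeps the hypotheses and conclusions but adjusts the sampling instants. The other keeps the controller, at the price of one more hypothesis and a weaker error bound.

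\subsection{Related Work}

The closest work is \cite{PO} itself. We take from it the feedback law, the splitting of a trajectory into a driftless motion and a residual, and the plan of an induction that alternates between inputs and errors. The same authors had earlier bounded such a residual by Gr\"onwall's inequality \cite{PO2}. More recently they treated finite horizons and uncontrolled inputs \cite{PO3}. The proof there appeals to the step of \cite{PO} discussed in Remark~\ref{rem:gap} below; we do not examine that theorem here. We know of no earlier correction or independent proof of \cite[Theorem~1]{PO}.

Our tools are classical. Lemma~\ref{lem:ball} adapts the confinement to a ball used in local existence proofs for differential equations \cite{Khalil}. Lemma~\ref{lem:gron} is an instance of the standard estimate between exact and approximate solutions \cite[Section~I.10]{HNW}. Sample-and-hold feedback with sufficiently fine sampling is central to the work of Clarke \emph{et al.} \cite{CLSS}, and Ne\v{s}i\'c \emph{et al.} \cite{NTC} give explicit limits on the sampling period in a different setting.

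\subsection{Contributions}

We work with Lipschitz dynamics whose initial input matrix has full row rank. Let $D$ be the sum of the Lipschitz constants of the drift and the input matrix. In \cite{PO}, the $n$th interval has length $t^*/n$ for a parameter $t^*$. We make the first interval as short as the input constraint permits, and give the later ones length $t^*/(n+2Dt^*)$. Under the hypotheses of \cite{PO}, we then recover both of its conclusions, and the error bound also holds at all later times (Theorem~\ref{thm:main}). The proof uses the triangle inequality and a sequence of nested balls. For the original intervals, we prove the input bound and a delayed error bound under the additional hypothesis $Dt^*\le\tau_0\approx0.81$ (Theorem~\ref{thm:harm}). Finally, we show that the original error bound can fail for every value of $Dt^*$, and the input bound for every value above $\tau_0$.

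Section~\ref{sec:form} fixes the setting, and Section~\ref{sec:method} describes the controller and the statement under study. Section~\ref{sec:prop} contains the two theorems, Section~\ref{sec:ex} the counterexamples, and Section~\ref{sec:disc} a comparison with the original argument.

\section{Problem Formulation}\label{sec:form}

Throughout, $\|\cdot\|$ denotes the $\infty$-norm or its induced matrix norm. The system is
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u,\qquad x(0)=x_0,
\end{equation}
where $f:\X\to\R^N$ and $g:\X\to\R^{N\times m}$ are Lipschitz with constants $D_f$ and $D_g$. As in \cite{PO}, trajectories are understood to evolve in the state space $\X\subseteq\R^N$ for all time. This is automatic when $\X=\R^N$. The set $\U$ of admissible inputs consists of the piecewise continuous $u$ with $\|u(t)\|\le1$ for all $t\ge0$.

\begin{problem}\label{prob}
For a given target $x_{tg}\in\R^N$, find $u\in\U$ such that $x(t)\to x_{tg}$ as $t\to\infty$.
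\end{problem}

The linear driftless approximation of \eqref{eq:sys} is $\dot x=g_0u$, where $g_0=g(x_0)$. The following assumption of \cite{PO} is in force everywhere below.

\begin{assumption}\label{asm}
The rank of $g_0$ is $N$, so that its pseudoinverse satisfies $g_0g_0^\dagger=I$.
\end{assumption}

We use the constants
\begin{gather*}
D=D_f+D_g,\qquad a=\|f(x_0)\|,\qquad r=\|x_{tg}-x_0\|,\qquad c=a+Dr,\\
\gamma=\|g_0^\dagger\|,\qquad T_0=\|g_0^\dagger(x_{tg}-x_0)\|\le\gamma r .
\end{gather*}
We take $c,D>0$, since otherwise the quantities in the statement of \cite{PO} are undefined.

\section{Method}\label{sec:method}

Given sampling instants $t_n$ with $t_0=0$, write
\[
\Delta t_n=t_n-t_{n-1},\qquad x_n=x(t_n),\qquad d_n=\|x_{tg}-x_n\|.
\]
On $[t_{n-1},t_n)$, the feedback law of \cite{PO} applies the constant input
\begin{equation}\label{eq:law}
u_n=\frac{1}{\Delta t_n}\,g_0^\dagger(x_{tg}-x_{n-1}),
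\qquad\text{so that}\qquad
\|u_n\|\le\frac{\gamma\, d_{n-1}}{\Delta t_n}.
\end{equation}
Fix a parameter $t^*>0$ and set
\[
\tau=Dt^*,\qquad \vbar_n=\frac cD\bigl(e^{\tau/n}-1\bigr).
\]
We call $\Delta t_n=t^*/n$ the \emph{harmonic partition}. The statement under study is the following.

\begin{claim}[{\cite[Theorem~1]{PO}}; refuted in Section~\ref{sec:ex}]
Suppose $c_1:=2\gamma c<1$ and $T_0\le t^*\le\overline t$, where $\overline t$ is the positive root of $e^{Dt}=1+Dt/c_1$. Then the law \eqref{eq:law} on the harmonic partition gives $u\in\U$ and $d_n\le\vbar_n$ for all $n\ge1$.
\end{claim}

The ratio $2\gamma\vbar_1/t^*=c_1(e^\tau-1)/\tau$ increases strictly with $t^*$, starting from $c_1$, and equals $1$ at $t^*=\overline t$. The hypotheses of the Claim are therefore equivalent to
\begin{equation}\label{eq:H}
T_0\le t^*,\qquad 2\gamma\vbar_1\le t^*. \tag{H}
\end{equation}
Since $(e^\tau-1)/\tau\ge1+\tau/2$, they imply the weaker conditions
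\begin{equation}\label{eq:W}
T_0\le t^*,\qquad \gamma c\,(2+DT_0)\le1. \tag{W}
\end{equation}
Our first repair uses the same law on the \emph{shifted partition}
\begin{equation}\label{eq:shift}
\Delta t_1=T_0,\qquad \Delta t_n=\frac{t^*}{n+2\tau}\quad(n\ge2).
\end{equation}
If $T_0=0$, then $x_0=x_{tg}$; the first interval is empty and $u_1$ is omitted. For both partitions, $t_n\to\infty$.

All our estimates start from one decomposition. On the $n$th interval, put $h=\Delta t_n$ and define the residual $z(s)$, $0\le s\le h$, by
\begin{equation}\label{eq:split}
x(t_{n-1}+s)=\Bigl(1-\frac sh\Bigr)x_{n-1}+\frac sh\,x_{tg}+z(s).
\end{equation}
Then $z(0)=0$ and $\|z(h)\|=d_n$. Assumption~\ref{asm} gives $\dot z=f(x)+(g(x)-g_0)u_n$. Hence, whenever $\|u_n\|\le1$,
\begin{equation}\label{eq:rate}
\|\dot z\|\le a+D\|x-x_0\|\le c+D\|x-x_{tg}\|.
\end{equation}

\section{Convergence and Boundedness Properties}\label{sec:prop}

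We begin with two lemmas about a single interval of length $h=\Delta t_n>0$. Theorem~\ref{thm:main} needs only the first, and Theorem~\ref{thm:harm} only the second.

\begin{lemma}\label{lem:ball}
Suppose $\|u_n\|\le1$, $d_{n-1}\le E$ and $h(c+DE)\le E$. Then $\|x(t)-x_{tg}\|\le E$ on $[t_{n-1},t_n]$, and $d_n\le h(c+DE)$.
\end{lemma}

\begin{proof}
Let $R$ be the maximum of $\|x(t)-x_{tg}\|$ on the interval. By \eqref{eq:rate}, $\|z(s)\|\le s(c+DR)$, so \eqref{eq:split} gives $R\le\max\{E,\,h(c+DR)\}$. The hypothesis forces $Dh<1$. If $R>E$, then $h(c+DR)\le E+Dh(R-E)<R$, a contradiction. Thus $R\le E$ and $d_n=\|z(h)\|\le h(c+DE)$.
\end{proof}

The second lemma involves the increasing function
\[
K(y)=y\int_0^1\theta e^{y\theta}\,\mathrm d\theta=e^y-\frac{e^y-1}{y},\qquad y>0.
\]
The integral shows that $0<K(y)\le ye^y/2$ and $K'(y)\ge1/2$.

\begin{lemma}\label{lem:gron}
Suppose $\|u_n\|\le1$ and $\|x_{n-1}-x_0\|\le r+E$, where $E\ge0$. Then
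\[
d_n\le\max_{0\le s\le h}\|z(s)\|\le\frac cD\bigl(e^{Dh}-1\bigr)+K(Dh)\,E .
\]
One may always take $E=d_{n-1}$, and for $n=1$ one may take $E=0$.
\end{lemma}

\begin{proof}
By \eqref{eq:split}, $\|x-x_0\|\le r+(1-s/h)E+\|z\|$. The first inequality in \eqref{eq:rate} then gives $\|\dot z\|\le p(s)+D\|z\|$, where $p(s)=c+D(1-s/h)E$. As $z(0)=0$, Gr\"onwall's inequality yields
\[
\|z(s)\|\le\int_0^s e^{D(s-\sigma)}p(\sigma)\,\mathrm d\sigma\le\int_0^h e^{D(h-\sigma)}p(\sigma)\,\mathrm d\sigma .
\]
Substituting $\theta=1-\sigma/h$ gives the stated bound.
\end{proof}

Our main result recovers both conclusions of the Claim under its own hypotheses, once the partition is changed.

\begin{theorem}[Input Constraint and Boundedness, Shifted Partition]\label{thm:main}
Assume \eqref{eq:H}, or merely \eqref{eq:W}. Then the law \eqref{eq:law} on the partition \eqref{eq:shift} gives $u\in\U$ and
\begin{equation}\label{eq:main}
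\|x_{tg}-x(t)\|\le\frac{ct^*}{n}\le\vbar_n\qquad\text{for all $n\ge1$ and $t\ge t_n$.}
\end{equation}
In particular, \eqref{eq:main} holds at the $n$th harmonic instant $\sum_{j=1}^n t^*/j$, which is at least $t_n$.
\end{theorem}

\begin{proof}
Define the decreasing radii
\[
E_n=\min\Bigl\{\frac{ct^*}{n},\ \frac{\Delta t_{n+1}}{\gamma}\Bigr\}.
\]
We show by induction that $d_n\le E_n$. Note that \eqref{eq:W} gives $DT_0\le\gamma Dr\le\gamma c\le1/2$.

\smallskip\noindent\underline{Part 1: The first interval.}
If $T_0=0$, then $d_1=0$. Otherwise $h=T_0$ and $\|u_1\|=1$. Let $\beta=\sup_{0<s\le h}\|z(s)\|/s$, which is finite because $z$ is $C^1$ and $z(0)=0$. By \eqref{eq:split}, $\|x(s)-x_0\|\le(r/h+\beta)s$. Integrating the first inequality in \eqref{eq:rate} gives
\begin{equation}\label{eq:beta}
\beta\le a+\frac D2(r+\beta h)=c+\frac D2(\beta h-r).
\end{equation}
Since $ch\le\gamma cr\le r$, we get $\beta-c\le\frac{Dh}{2}(\beta-c)$, and hence $\beta\le c$. Thus $d_1\le\beta h\le ct^*$. Now insert $\beta\le c$ and $\gamma r\ge h$ on the right of \eqref{eq:beta}, and use \eqref{eq:W}:
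\[
2\gamma\beta\le\gamma c(2+Dh)-Dh\le1-Dh\le\frac1{1+Dh}.
\]
As $h\le t^*$, this gives $\gamma d_1\le h/(2+2Dh)\le t^*/(2+2\tau)=\Delta t_2$. Therefore $d_1\le E_1$.

\smallskip\noindent\underline{Part 2: The later intervals.}
Let $n\ge2$ and suppose $d_{n-1}\le E_{n-1}$. Then $\|u_n\|\le1$ by \eqref{eq:law}. Put $k=n+2\tau$, so that $h=t^*/k$ and $\tau\le k/2-1$. The two bounds $E_{n-1}\le 2ct^*/n$ and $\gamma E_{n-1}\le h$ give, respectively,
\begin{align*}
h(c+DE_{n-1})&\le\frac{ct^*}{k}\Bigl(1+\frac{2\tau}{n}\Bigr)=\frac{ct^*}{n},\\
\gamma h(c+DE_{n-1})&\le\frac{t^*}{k}\Bigl(\frac12+\frac\tau k\Bigr)\le\frac{t^*}{k}\Bigl(1-\frac1k\Bigr)\le\frac{t^*}{k+1}=\Delta t_{n+1}.
\end{align*}
Thus $h(c+DE_{n-1})\le E_n\le E_{n-1}$, and Lemma~\ref{lem:ball} gives $d_n\le E_n$. This closes the induction and shows that $u\in\U$.

The lemma also bounds the error by $E_{n-1}$ throughout $[t_{n-1},t_n]$ for each $n\ge2$. Since the radii decrease, the first inequality in \eqref{eq:main} follows. The second is $y\le e^y-1$ with $y=\tau/n$.
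\end{proof}

We next return to the harmonic partition. Define
\[
\Phi(\tau)=\frac{\vbar_2}{\vbar_1}+K(\tau/2)=\frac1{e^{\tau/2}+1}+K(\tau/2).
\]
This function is strictly increasing, because $K'\ge1/2$ while the derivative of $1/(e^y+1)$ is at least $-1/4$. Since $\Phi(0.80)<0.664$ and $\Phi(0.82)>0.669$, there is a unique $\tau_0$ with
\[
\Phi(\tau_0)=\frac23,\qquad\text{and}\qquad 0.80<\tau_0<0.82 .
\]

\begin{theorem}[Input Constraint and Boundedness, Harmonic Partition]\label{thm:harm}
Assume \eqref{eq:H} and $Dt^*\le\tau_0$. Then the law \eqref{eq:law} on the harmonic partition gives $u\in\U$, $d_1\le\vbar_1$, and
\[
d_n\le\min\Bigl\{\frac{4\vbar_1}{3n},\ \vbar_{n-1}\Bigr\}\qquad\text{for all $n\ge2$.}
\]
\end{theorem}

\begin{proof}
We show by induction that $\|u_n\|\le1$ and $d_n\le2\vbar_1/(n+1)$. For $n=1$, we have $\|u_1\|=T_0/t^*\le1$, and Lemma~\ref{lem:gron} with $E=0$ gives $d_1\le\vbar_1$.

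For $n\ge2$, the induction hypothesis and \eqref{eq:law} give $\|u_n\|\le2\gamma\vbar_1/t^*\le1$. Convexity of the exponential gives $\vbar_n\le2\vbar_2/n$. By Lemma~\ref{lem:gron},
\begin{equation}\label{eq:rec}
d_n\le\vbar_n+K(\tau/n)\,d_{n-1}\le\frac2n\bigl(\vbar_2+K(\tau/2)\vbar_1\bigr)
=\frac{2\Phi(\tau)\vbar_1}{n}\le\frac{4\vbar_1}{3n}\le\frac{2\vbar_1}{n+1},
\end{equation}
which closes the induction.

It remains to compare $d_n$ with $\vbar_{n-1}$. Since $e^\tau<5/2$, we have $\vbar_1\le3c/(2D)$, and so $d_{n-1}\le 2c/(D(n-1))$ for all $n\ge2$. With $y=\tau/n$, the first inequality in \eqref{eq:rec} and $K(y)\le ye^y/2$ give
\[
d_n\le\frac cD\Bigl[e^y\Bigl(1+\frac y{n-1}\Bigr)-1\Bigr]\le\frac cD\bigl(e^{ny/(n-1)}-1\bigr)=\vbar_{n-1}.\qedhere
\]
\end{proof}

\begin{corollary}[Convergence to the Target]
Under the hypotheses of either theorem, the corresponding controller solves Problem~\ref{prob}.
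\end{corollary}

\begin{proof}
For Theorem~\ref{thm:main}, this is immediate from \eqref{eq:main}. For Theorem~\ref{thm:harm}, \eqref{eq:split} and Lemma~\ref{lem:gron} bound the error on the $n$th interval by $\vbar_n+(1+K(\tau/n))d_{n-1}$, which tends to zero.
\end{proof}

\begin{remark}[The Additional Hypothesis]
Theorem~\ref{thm:harm} covers every system, initial state and target covered by the Claim. Indeed, \eqref{eq:H} implies $DT_0\le1/2<\tau_0$, so \eqref{eq:H} remains true when $t^*$ is replaced by $\min\{t^*,\tau_0/D\}$. If $c_1\ge2/3$, no replacement is needed: \eqref{eq:H} then gives $(e^\tau-1)/\tau\le3/2$, which forces $\tau<0.8$.
\end{remark}

\begin{remark}[The Gap in the Original Proof]\label{rem:gap}
Just after inequality (21) of \cite{PO}, an auxiliary function $P^1$ is assigned the initial value $0$, although its definition gives $P^1(0)=r$. The same argument is repeated on later intervals. It leads to inequality (31) there, which at the left endpoint of an interval would say that the state is already at the target. Lemma~\ref{lem:gron} shows that $d_1\le\vbar_1$ is nevertheless true. For $n\ge2$, the term $K(\tau/n)d_{n-1}$ in \eqref{eq:rec} is missing, and the next section shows that it is attained.
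\end{remark}

\section{Examples}\label{sec:ex}

Each example has $\X=\R$, uses the harmonic partition, and satisfies Assumption~\ref{asm} and \eqref{eq:H}. The first two belong to the family
\[
\dot x=a+x+bu,\qquad x_0=0,\qquad x_{tg}=r,
\]
with $a,r\ge0$, $c=a+r>0$ and $b>0$. Here $D=1$, $\tau=t^*$ and $\gamma=1/b$, so \eqref{eq:H} reads $bt^*\ge\max\{r,2\vbar_1\}$. On the $n$th interval, the signed error $w=x-r$ solves $\dot w=c+w-w_{n-1}/\Delta t_n$, where $w_n=w(t_n)$. Integration gives the exact recursion
\begin{equation}\label{eq:exact}
w_n=\vbar_n+K(\tau/n)\,w_{n-1},\qquad w_0=-r .
\end{equation}

\subsection{Example 1: Both conclusions of the Claim fail}

Take $a=0$, $r=1$, any $t^*>0$, and $b$ large enough for \eqref{eq:H}. By \eqref{eq:exact}, $w_1=(e^\tau-1)/\tau-1>0$. Induction then gives
\[
d_n=w_n>\vbar_n\qquad\text{for every $n\ge2$.}
\]
Thus no restriction on $Dt^*$ alone can rescue the original error bound.

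In particular, take $\dot x=x+30u$ and $t^*=4$. Condition \eqref{eq:H} holds because $2(e^4-1)<108<120$. We find
\[
w_1=\frac{e^4-5}{4}>12,\qquad w_2=e^2-1+\frac{e^2+1}{2}\,w_1>54,
\]
whereas $\vbar_2=e^2-1<7$. Moreover $|u_3|=w_2/40>1$, so the input constraint fails as well.

\subsection{Example 2: The constant $\tau_0$ is optimal}

Take $a=1$, $r=0$ and any $\tau>\tau_0$. By \eqref{eq:exact}, $w_1=\vbar_1$ and $w_2=\Phi(\tau)\vbar_1$. Since $\Phi(\tau)>2/3$, we can choose $b$ with
\[
2\vbar_1<bt^*<3\Phi(\tau)\vbar_1 .
\]
Then \eqref{eq:H} holds, but $|u_3|=3w_2/(bt^*)>1$. These inequalities are strict, so they persist for small $r>0$.

The same family explains why \eqref{eq:shift} alters the first interval. With $a=1$, $r=0$, $b=30$ and $t^*=4$, condition \eqref{eq:H} holds and $x_1=e^4-1>53$. Every admissible input gives $\dot x\ge x-29$, so the state diverges from $x_1$ whatever is done afterwards. In particular, saturating the inputs would not repair the Claim.

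\subsection{Example 3: The original controller can diverge}

Convergence, asserted in \cite[Corollary~1]{PO}, can fail even if inputs outside $\U$ are allowed. Consider
\[
\dot x=\frac1{400}+x+\Bigl(1-\frac x6\Bigr)u,\qquad x_0=x_{tg}=0,\qquad t^*=6 .
\]
Here $D=7/6$, $\gamma=1$, $T_0=0$ and $2\gamma\vbar_1=\frac3{700}(e^7-1)<5$, so \eqref{eq:H} holds. Since $u_1=0$, we have $x_1=(e^6-1)/400>1$. The second interval has length $3$ and input $u_2=-x_1/3$. On it, $\dot x\ge x-x_1/3$ as long as $x\ge0$. The state therefore increases, and $x_2\ge(2e^3+1)x_1/3>13$. From then on the inputs are negative and $1-x/6<0$. Hence $\dot x\ge x$, and $x(t)\to\infty$.

\section{Discussion}\label{sec:disc}

The error left at the end of one interval enlarges the model mismatch on the next. The Claim makes no allowance for this effect. Under \eqref{eq:H}, Theorem~\ref{thm:main} absorbs it by sampling earlier. Under \eqref{eq:H} and $Dt^*\le\tau_0$, Theorem~\ref{thm:harm} absorbs it by delaying the error bound by one sample. Neither is the original statement, and Section~\ref{sec:ex} shows that some change is unavoidable.

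The argument in \cite{PO} uses a series estimate for $\vbar_n$, an analysis of a transcendental equation, and three nested auxiliary functions leading to Gr\"onwall's inequality. The proof of Theorem~\ref{thm:main} uses none of these. It consists of one linear inequality for the first interval and one invariant ball for each later interval. Exponentials enter only when its hypothesis and bound are compared with those of \cite{PO}. Theorem~\ref{thm:harm} needs one application of Gr\"onwall's inequality and the one-line induction \eqref{eq:rec}.

The shifted partition has one cost: it depends on the Lipschitz bound $D$. That bound is already needed to verify \eqref{eq:H}, and the controller uses no other information about the drift. Both theorems rely on Assumption~\ref{asm}, so they give no guarantee for the underactuated systems simulated in \cite{PO}.

\end{document}
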